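# Maximizing Activity in Ising Networks via a Proof of Sylvester's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising models are a standard description of collective activity in neural and social networks, and a basic control problem is to maximize that activity with a limited budget of external influence. For non-negative interactions and biases, Lynn and Lee (2018) showed that gradient ascent solves this problem if a conjecture of Sylvester (1983) is true. Here, we prove the conjecture: the average activity of each node is a jointly concave function of the biases. In the continuous setting, it follows that the optimal influence is unique and that gradient ascent reaches it from every starting point. We also give a fully polynomial randomized approximation scheme, valid on every network at every interaction strength, and we show that the problem becomes NP-hard if either sign condition is removed. In the discrete setting, where each chosen node receives an influence of fixed finite strength $c$, we obtain an approximation ratio that exceeds $1-1/e$ for $c\le 0.57$ and tends to one as $c\to0$. For every finite $c$, we match the optimum to any accuracy using a factor of about $1+2c$ more nodes.

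## Introduction

Pairwise maximum entropy models, or Ising models, have been used to describe populations of neurons (Schneidman et al. 2006) and the formation of opinions in social groups (Galam 2008). In these systems, a push applied to one element spreads to the others through the network of interactions. A controller with limited resources must therefore decide where a push will do the most good. This is the *Ising influence maximization* problem (Lynn and Lee 2016a).

Whether the problem is tractable depends on the shape of its objective. When the interactions and biases are non-negative, the GHS inequality (Griffiths, Hurst, and Sherman 1970) says that every *entry* of the Hessian of the activity is non-positive. This gives concavity along directions in which all biases increase together. A controller with a fixed budget, however, must move influence from some nodes to others, and in such directions the signs of the entries do not determine the curvature. Sylvester (1983) conjectured that the Hessian is in fact negative semidefinite. The optimality theorem of Lynn and Lee (2018, Theorem 3) assumes this conjecture, which to our knowledge has remained open.

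Our main result is a proof of Sylvester's conjecture (Theorem 5). We also show that the log-odds of each node are concave, that the total activity is strictly concave, and that the response function decreases in the semidefinite order as the biases grow.

We apply these results in two settings. In the continuous setting, we remove the hypothesis from the theorem of Lynn and Lee and strengthen its conclusion (Theorem 7). Their exact algorithm sums over $2^n$ states at each step. We replace this sum by two samples and obtain a $(1-\epsilon)$-approximation in time polynomial in the input size and $1/\epsilon$ (Theorem 10). Unless $\mathrm{NP}=\mathrm{RP}$, neither sign condition can be dropped (Proposition 11).

In the discrete setting, Lynn and Lee (2018, Theorem 5) derive a ratio of $1-1/e$ from submodularity. Their argument treats an influence of strength $c$ on each chosen node and then lets $c\to\infty$. For finite $c$, we use concavity to obtain guarantees that submodularity alone cannot give (Theorem 13). We do not improve the ratio in the limit $c=\infty$.

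### Related Work

Lynn and Lee (2016a) gave conditions for concavity under the mean field approximation. An early preprint (Lynn and Lee 2016b) asserted concavity of the exact total activity, but the later paper (Lynn and Lee 2018) treats it as open and points out that the GHS inequality does not suffice. We use that paper's formulation of Sylvester's conjecture. As reported there, Sylvester proved special cases and gave experimental evidence.

The best unconditional guarantees that we know of in the continuous setting come from combining the GHS inequality with continuous submodular optimization. They give a ratio of $1-1/e$ for a Frank–Wolfe method (Bian et al. 2017) and $1/2$ for gradient ascent (Hassani, Soltanolkotabi, and Karbasi 2017).

The discrete problem descends from that of Kempe, Kleinberg, and Tardos (2003). Submodularity in the Ising model was also proved by Bresler, Koehler, and Moitra (2019). Chen and Mossel (2024) found near-optimal sets of constant size in bounded-degree networks with weak interactions of either sign. Our results require non-negative parameters but place no limit on the degree, the interaction strength, or the budget.

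Our proof uses the induction scheme of Ding, Song, and Sun (2023), in which a system is written as a mixture of two others, one with a bias set to zero and one with that bias set to infinity. Abdelghani et al. (2026) combined this scheme with a maximum principle to treat continuous spins; see also Ho (2026). Those works prove entrywise inequalities. The new step here is to carry a semidefinite inequality through the induction (Lemmas 3 and 4). This step is elementary, but it was suggested by the approach of Abdelghani et al. and by the maximum principle for tensors of Hamilton (1982).

## Ising Influence Maximization

An Ising system on $n$ nodes consists of a symmetric interaction matrix $J$ with zero diagonal and a bias vector $\mathbf b$. Its state $\boldsymbol\sigma\in\{\pm1\}^n$ has the distribution
$$P(\boldsymbol\sigma)=\frac1Z\exp\Big(\frac12\sum_{i\ne j}J_{ij}\sigma_i\sigma_j+\sum_i b_i\sigma_i\Big).\tag{1}$$
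We write $m_i(\mathbf b)=\langle\sigma_i\rangle$ for the exact average activity of node $i$, and $M=\sum_i m_i$ for the total activity. The response function is the covariance matrix
$$\chi_{ij}=\frac{\partial m_i}{\partial b_j}=\langle\sigma_i\sigma_j\rangle-m_im_j.$$
It is positive definite because $P$ has full support. The symbols $\ge$ and $\le$ compare vectors and matrices entrywise, and $\preceq$ denotes the semidefinite order.

### Problem Statement

**Problem 1 (Ising influence maximization).** Given $J$, an initial bias $\mathbf b^0$, a norm $1\le p\le\infty$, and a budget $H>0$, maximize $M(\mathbf b^0+\mathbf h)$ subject to $|\mathbf h|_p\le H$.

The discrete version of the problem is stated in its own section below.

### Correlation Inequalities

If $J\ge0$, then $\chi\ge0$ for every $\mathbf b\in\mathbb R^n$ (Fortuin, Kasteleyn, and Ginibre 1971). Since $m_i(\mathbf 0)=0$, it follows that $m_i\ge0$ whenever $\mathbf b\ge0$. The *effective field*
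$$\phi_i=\operatorname{artanh}m_i=\frac12\ln\frac{P(\sigma_i=1)}{P(\sigma_i=-1)}\tag{2}$$
equals $b_i$ plus a function of the other biases. Hence $m_i\ge\tanh b_i$ for $J\ge0$ and $\mathbf b\ge0$. The following inequality is needed only in the discrete setting.

**Theorem 2 (Griffiths, Hurst, and Sherman 1970).** If $J\ge0$ and $\mathbf b\ge0$, then $\partial^2m_i/\partial b_j\partial b_k\le0$ for all $i,j,k$.

## Sylvester's Conjecture

For functions $X_1,X_2,X_3$ of the state, let $\kappa(X_1,X_2,X_3)=\big\langle\prod_{k=1}^3(X_k-\langle X_k\rangle)\big\rangle$ be their joint cumulant. Differentiating (1) shows that, for any $\mathbf a\in\mathbb R^n$,
$$\mathbf a^T(\nabla^2m_i)\,\mathbf a=\kappa(\sigma_i,X,X),\qquad X=\mathbf a\cdot\boldsymbol\sigma.\tag{3}$$
We must show that this quantity is non-positive whatever the signs of the $a_j$. We first compute how it depends on a single bias, and then argue by induction.

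### Varying the Bias on One Node

Fix a node $u$, and let $P_\pm$ be the distribution (1) conditioned on $\sigma_u=\pm1$. These two distributions do not depend on $b_u$. Changing $b_u$ therefore moves the system along the family
$$P_x=\frac{1+x}{2}P_++\frac{1-x}{2}P_-,\qquad x=m_u.$$
By (2), $x$ is strictly increasing in $b_u$. We use the subscripts $\pm$ and $x$ for averages and cumulants under these distributions.

Now fix a node $i$, possibly equal to $u$, and an affine function $X$ of $\boldsymbol\sigma$. Every function of $\sigma_u$ is affine, so subtracting conditional means gives
$$X=\text{const}+\lambda\sigma_u+Y,\qquad \sigma_i=\text{const}+\theta\sigma_u+W,\tag{4}$$
where $Y$ and $W$ are affine functions with $\langle Y\rangle_\pm=\langle W\rangle_\pm=0$. None of $\lambda,\theta,Y,W$ depends on $x$. If $J\ge0$, then $\theta\ge0$, because $\chi_{iu}=\theta(1-m_u^2)$. Define
$$A=\frac{\langle Y^2\rangle_--\langle Y^2\rangle_+}{2},\qquad B=\frac{\langle WY\rangle_--\langle WY\rangle_+}{2},\qquad R(x)=-\langle WY^2\rangle_x.$$
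Here $A$ and $B$ are constants, and $R$ is affine in $x$.

**Lemma 3.** For all $x\in[-1,1]$ and $s\in\mathbb R$,
$$-\kappa_x(\sigma_u,Y,Y)=(1-x^2)A,\tag{5}$$
and $-\kappa_x(\sigma_i,\,s\sigma_u+Y,\,s\sigma_u+Y)=Q(x,s)$, where
$$Q(x,s)=(1-x^2)\big(2\theta xs^2+2Bs+\theta A\big)+R(x).\tag{6}$$

*Proof.* Let $\xi=\sigma_u-x$. The variables $\xi$, $Y$, and $W$ have mean zero under $P_x$. For any function $f$ of the state,
$$\langle\xi f\rangle_x=\frac{1-x^2}{2}\big(\langle f\rangle_+-\langle f\rangle_-\big).$$
Taking $f=Y^2$, $WY$, and $\xi^2$ gives
$$\langle\xi Y^2\rangle_x=-(1-x^2)A,\qquad\langle\xi WY\rangle_x=-(1-x^2)B,\qquad\langle\xi^3\rangle_x=-2x(1-x^2).$$
The first identity is (5). Conditioning on $\sigma_u$ gives $\langle\xi^2Y\rangle_x=\langle\xi^2W\rangle_x=0$. The second cumulant in the statement is therefore
$$\big\langle(\theta\xi+W)(s\xi+Y)^2\big\rangle_x=\theta s^2\langle\xi^3\rangle_x+2s\langle\xi WY\rangle_x+\theta\langle\xi Y^2\rangle_x+\langle WY^2\rangle_x,$$
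which equals $-Q(x,s)$. $\square$

The difficulty lies in the cross term $2Bs$, which takes both signs. We handle it by letting $s$ vary with $x$ so that the product $sx$ stays constant.

**Lemma 4.** Let $Q$ have the form (6), with $\theta\ge0$, $A\ge0$, $B$ real, and $R$ affine. Let $0\le x_0<1$. Suppose that $R(1)\ge0$ and that $Q(x_0,s)\ge0$ for all $s$. Then $Q(x,s)\ge0$ for all $x\in[x_0,1]$ and all $s$.

*Proof.* The function $q(x)=Q(x,0)=\theta A(1-x^2)+R(x)$ is concave, and it is non-negative at $x_0$ and at $1$. Thus $q\ge0$ on $[x_0,1]$.

Suppose first that $x_0=0$. Then $Q(0,s)=2Bs+q(0)$ is non-negative for all $s$, which forces $B=0$. Hence $Q(x,s)\ge q(x)\ge0$ on $[0,1]$.

Now suppose that $x_0>0$. For any fixed real $w$,
$$Q\Big(x,\frac wx\Big)=q(x)+C\Big(\frac1x-x\Big),\qquad C=2\theta w^2+2Bw.\tag{7}$$
On $[x_0,1]$, the function $1/x-x$ is both non-negative and convex. If $C\ge0$, then (7) is at least $q(x)\ge0$. If $C<0$, then (7) is concave in $x$. Its values at the endpoints are $Q(x_0,w/x_0)\ge0$ and $R(1)\ge0$, so it is again non-negative throughout. Every pair $(x,s)$ is covered by the choice $w=sx$. $\square$

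### Concavity of the Activity

**Theorem 5 (Sylvester's conjecture).** Let $J\ge0$. For every node $i$ and every $\mathbf b\ge0$, we have $\nabla^2m_i(\mathbf b)\preceq0$. Thus $m_i$ is concave on the non-negative orthant.

*Proof.* By (3), it suffices to prove that every system with $J\ge0$ and $\mathbf b\ge0$ satisfies
$$\kappa(\sigma_i,X,X)\le0\quad\text{for all nodes } i\text{ and all affine }X.\tag{8}$$
We use induction on $n$ and, for fixed $n$, on the number of non-zero biases.

If $\mathbf b=\mathbf 0$, then $P$ is invariant under $\boldsymbol\sigma\mapsto-\boldsymbol\sigma$. Centered affine functions are then odd, so the cumulant in (8) vanishes.

Otherwise, choose $u$ with $b_u>0$. Fix $i$ and $X$, and decompose them as in (4). Let $x_0$ be the activity of $u$ when $b_u$ is reset to zero, so that $0\le x_0<m_u(\mathbf b)<1$. We already know that $\theta\ge0$, and we check the remaining hypotheses of Lemma 4.

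The system $P_{x_0}$ has one fewer non-zero bias, so it satisfies (8). Applying (8) to the node $u$ and the function $Y$ gives $A\ge0$, by (5). Applying it to the node $i$ and the function $s\sigma_u+Y$ gives $Q(x_0,s)\ge0$ for every $s$.

Next, consider $R(1)=-\kappa_+(\sigma_i,Y,Y)$. If $i=u$, then $\sigma_i$ is constant under $P_+$ and $R(1)=0$. This includes the case $n=1$. If $i\ne u$, note that under $P_+$ the other $n-1$ nodes form an Ising system with biases $b_j+J_{ju}\ge0$, and that $Y$ is an affine function of their states. The induction hypothesis gives $R(1)\ge0$.

Lemmas 3 and 4 now yield $\kappa(\sigma_i,X,X)=-Q(m_u(\mathbf b),\lambda)\le0$. $\square$

**Corollary 6.** Let $J\ge0$.

(i) Each effective field $\phi_u$ is concave on the non-negative orthant.

(ii) The total activity $M$ is strictly concave on the non-negative orthant.

(iii) If $-\mathbf b\le\mathbf b'\le\mathbf b$, then $\chi(\mathbf b)\preceq\chi(\mathbf b')$.

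*Proof.* (i) Let $X=\mathbf a\cdot\boldsymbol\sigma$. Differentiating (2) twice gives
$$\mathbf a^T(\nabla^2\phi_u)\,\mathbf a=\tfrac12\big(\operatorname{Var}_+X-\operatorname{Var}_-X\big)=-A,\tag{9}$$
and $A\ge0$ by (5) and (8).

(ii) Take distinct $\mathbf b,\mathbf b'\ge0$. The Jacobian $\chi$ of the map $\mathbf b\mapsto\mathbf m$ is positive definite, so $(\mathbf b-\mathbf b')\cdot(\mathbf m(\mathbf b)-\mathbf m(\mathbf b'))>0$. Hence $\phi_j(\mathbf b)\ne\phi_j(\mathbf b')$ for some $j$. The effective fields are non-negative, and $\tanh$ is increasing and strictly concave on $[0,\infty)$. For $0<t<1$, part (i) therefore gives
$$m_i\big(t\mathbf b+(1-t)\mathbf b'\big)\ge\tanh\big(t\phi_i(\mathbf b)+(1-t)\phi_i(\mathbf b')\big)\ge t\,m_i(\mathbf b)+(1-t)\,m_i(\mathbf b').$$
The last inequality is strict for $i=j$. Summing over $i$ proves the claim.

(iii) Give the original nodes the biases $(\mathbf b+\mathbf b')/2\ge0$, and add an unbiased node $u$ with $J_{uj}=(b_j-b_j')/2\ge0$. Conditioning on $\sigma_u=1$ or $\sigma_u=-1$ produces the original system with bias $\mathbf b$ or $\mathbf b'$, respectively. By (i) and (9), $\mathbf a^T\chi(\mathbf b)\mathbf a\le\mathbf a^T\chi(\mathbf b')\mathbf a$ for all $\mathbf a$. $\square$

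## The Continuous Setting

We now return to Problem 1. We first analyze gradient ascent with exact gradients, and then show that sampled gradients give a polynomial-time algorithm. Once concavity is available, the convergence estimates follow standard lines (Nesterov 2004; Nemirovski et al. 2009). We write
$$\Phi(\mathbf h)=M(\mathbf b^0+\mathbf h)-M(\mathbf b^0)$$
for the gain in activity, so that $\nabla\Phi=\chi\mathbf 1$.

### Projected Gradient Ascent

For $X=\mathbf a\cdot\boldsymbol\sigma$ and any bias, (3) gives
$$|\mathbf a^T(\nabla^2M)\,\mathbf a|\le2n\operatorname{Var}X\le2n^2|\mathbf a|_2^2.$$
Thus $\nabla\Phi$ is Lipschitz with constant $L=2n^2$. We consider the algorithm PGA of Lynn and Lee (2018) with step size $1/L$:
$$\mathbf h^{(k+1)}=\pi\Big[\mathbf h^{(k)}+\tfrac1L\nabla\Phi(\mathbf h^{(k)})\Big],$$
where $\pi$ is the Euclidean projection onto the ball $|\mathbf h|_p\le H$.

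### Conditions for Optimality

**Theorem 7.** Let $J\ge0$ and $\mathbf b^0\ge0$. Problem 1 has exactly one local maximum $\mathbf h^*$, which is non-negative and globally optimal. PGA converges to $\mathbf h^*$ from every feasible starting point. If $\mathbf h^{(0)}\ge0$, then for all $k\ge1$,
$$M(\mathbf b^0+\mathbf h^*)-M(\mathbf b^0+\mathbf h^{(k)})\le\frac{n^2\,|\mathbf h^{(0)}-\mathbf h^*|_2^2}{k}.$$

*Proof.* Call a feasible $\mathbf h$ *stationary* if $\nabla\Phi(\mathbf h)\cdot(\mathbf h'-\mathbf h)\le0$ for all feasible $\mathbf h'$. Every local maximum is stationary, and the stationary points are exactly the fixed points of PGA.

All entries of $\nabla\Phi$ are strictly positive, since $\chi\ge0$ and $\chi_{jj}>0$. Taking $h_j'=|h_j|$ therefore shows that a stationary point is non-negative. By Corollary 6(ii), a stationary point is strictly better than every other non-negative feasible point. Hence there is at most one. A global maximum exists by compactness, so it is the unique stationary point $\mathbf h^*$.

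Consider one step $\mathbf h\mapsto\mathbf h^+$, and let $\mathbf g=\nabla\Phi(\mathbf h)$. The optimality condition for the projection and the Lipschitz bound give
$$\mathbf g\cdot(\mathbf h'-\mathbf h^+)\le L(\mathbf h^+-\mathbf h)\cdot(\mathbf h'-\mathbf h^+)\quad\text{for all feasible }\mathbf h',\tag{10}$$
$$\Phi(\mathbf h^+)\ge\Phi(\mathbf h)+\mathbf g\cdot(\mathbf h^+-\mathbf h)-\tfrac L2|\mathbf h^+-\mathbf h|_2^2.\tag{11}$$
Setting $\mathbf h'=\mathbf h$ shows that $\Phi(\mathbf h^+)\ge\Phi(\mathbf h)+\frac L2|\mathbf h^+-\mathbf h|_2^2$. Since $\Phi$ is bounded, the step lengths tend to zero. The update is continuous, so every limit point of the iterates is a fixed point. By compactness, the iterates converge to $\mathbf h^*$.

The projection of a non-negative vector is non-negative, because taking absolute values preserves feasibility and does not increase the distance to that vector. So if $\mathbf h^{(0)}\ge0$, all iterates are non-negative, and Theorem 5 gives $\Phi(\mathbf h^*)\le\Phi(\mathbf h)+\mathbf g\cdot(\mathbf h^*-\mathbf h)$. Combining this with (11), and with (10) at $\mathbf h'=\mathbf h^*$, we find
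$$\Phi(\mathbf h^*)-\Phi(\mathbf h^+)\le\tfrac L2\big(|\mathbf h^*-\mathbf h|_2^2-|\mathbf h^*-\mathbf h^+|_2^2\big).$$
The rate follows by summing over the first $k$ steps, since $\Phi$ is non-decreasing along the iterates. $\square$

We remark that, by uniqueness, $\mathbf h^*$ inherits every symmetry of $(J,\mathbf b^0)$. In particular, uniform influence is exactly optimal on a vertex-transitive network with constant bias.

### Approximating the Gradient via Sampling

To avoid computing $\chi$, we use the following result.

**Theorem 8 (Jerrum and Sinclair 1993; Randall and Wilson 1999).** Given $J\ge0$, $\mathbf b\ge0$, and $\tau>0$, one can sample from a distribution within total variation distance $\tau$ of (1) in time polynomial in the input size and $1/\tau$.

Non-uniform biases reduce to the unbiased case: add a node $0$ with $J_{0i}=b_i$, and return $\sigma_0\boldsymbol\sigma$. See also Feng, Guo, and Wang (2023).

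> **Algorithm 1: Sampled Gradient Ascent (SGA)**
>
> **Input:** $J$ and $\mathbf b^0$; a compact convex set $K$ of non-negative vectors, containing $\mathbf 0$ and of diameter at most $D$; parameters $T$ and $\tau$.
>
> 1. Set $\mathbf h^{(0)}=\mathbf 0$, $G=2n^{3/2}$, and $\eta=D/(G\sqrt T)$.
> 2. For $k=0,\dots,T-1$:
>    - Draw independent samples $\boldsymbol\sigma,\boldsymbol\sigma'$ at bias $\mathbf b^0+\mathbf h^{(k)}$, each with accuracy $\tau$.
>    - Set $\hat{\mathbf g}^{(k)}=\frac12(\boldsymbol\sigma-\boldsymbol\sigma')(\boldsymbol\sigma-\boldsymbol\sigma')^T\mathbf 1$.
>    - Let $\mathbf h^{(k+1)}$ be the projection of $\mathbf h^{(k)}+\eta\hat{\mathbf g}^{(k)}$ onto $K$.
>
> **Output:** $\bar{\mathbf h}=\frac1T\sum_{k<T}\mathbf h^{(k)}$.

**Lemma 9.** Let $J\ge0$ and $\mathbf b^0\ge0$. With probability at least $1-\delta$,
$$\max_K\Phi-\Phi(\bar{\mathbf h})\le DG\left(\frac{1+2\sqrt{2\ln(1/\delta)}}{\sqrt T}+4\tau\right).$$

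*Proof.* Let $\mathbf h^*$ maximize $\Phi$ on $K$, and put $\mathbf d_k=\mathbf h^*-\mathbf h^{(k)}$. By Theorem 5,
$$\Phi(\mathbf h^*)-\Phi(\bar{\mathbf h})\le\frac1T\sum_k\nabla\Phi(\mathbf h^{(k)})\cdot\mathbf d_k.\tag{12}$$
We always have $|\hat{\mathbf g}^{(k)}|_2\le G$. Projections do not increase distances, so
$$|\mathbf d_{k+1}|_2^2\le|\mathbf d_k|_2^2-2\eta\,\hat{\mathbf g}^{(k)}\cdot\mathbf d_k+\eta^2G^2.\tag{13}$$
Summing over $k$ gives $\frac1T\sum_k\hat{\mathbf g}^{(k)}\cdot\mathbf d_k\le DG/\sqrt T$.

Let $\mathbf g^{(k)}$ be the mean of $\hat{\mathbf g}^{(k)}$ conditioned on the earlier steps. With exact samples, it would equal $\chi\mathbf 1=\nabla\Phi(\mathbf h^{(k)})$. The pair of samples is within total variation distance $2\tau$ of an exact pair, so $(\nabla\Phi(\mathbf h^{(k)})-\mathbf g^{(k)})\cdot\mathbf d_k\le4DG\tau$.

Finally, the terms $(\mathbf g^{(k)}-\hat{\mathbf g}^{(k)})\cdot\mathbf d_k$ are martingale differences of absolute value at most $2DG$. By Azuma's inequality, their average is at most $2DG\sqrt{2\ln(1/\delta)/T}$ with probability at least $1-\delta$. Adding the three estimates bounds (12). $\square$

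For the sets $K$ used below, each projection is an explicit convex program, and it need not be solved exactly. Using a point of $K$ within distance $\zeta$ of the projection adds at most $2D\zeta$ to (13), and hence at most $G\sqrt T\zeta$ to the final error. Inverse-polynomial precision is therefore enough.

**Theorem 10.** Let $J\ge0$ and $\mathbf b^0\ge0$, and let $M^*$ be the optimal value of Problem 1. For any $\epsilon,\delta\in(0,1)$, one can compute a feasible $\mathbf h$ such that
$$M(\mathbf b^0+\mathbf h)\ge M^*-\epsilon\min\{1,M^*\}$$
with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$, and $\ln(1/\delta)$.

*Proof.* Placing the whole budget on one node shows that $M^*\ge\tanh H$. It therefore suffices to achieve the error $\epsilon'=\epsilon\tanh H$.

Let $\Lambda=\frac12\ln(4n/\epsilon)$. If $H\ge\max\{1,n\Lambda\}$, then $\mathbf h=\Lambda\mathbf 1$ is feasible, and its activity is at least $n\tanh\Lambda\ge n-\epsilon/2\ge M^*-\epsilon'$.

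Otherwise, run SGA on $K=\{\mathbf h\ge0:|\mathbf h|_p\le H\}$, which contains the optimum by Theorem 7. We may take $D=\sqrt nH$. Since $\tanh H\ge H/(1+H)$,
$$\frac D{\epsilon'}\le\frac{\sqrt n\,(1+H)}{\epsilon}\le\frac{\sqrt n\,(2+n\Lambda)}{\epsilon}.$$
By Lemma 9, it is enough to take $\tau=\epsilon'/(8DG)$ and $T=O\big(n^3(D/\epsilon')^2\ln(2/\delta)\big)$. Theorem 8 then gives the running time. $\square$

Both sign conditions are needed for a result of this kind.

**Proposition 11.** Let $p=1$, and drop either one of the conditions $J\ge0$ and $\mathbf b^0\ge0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves Problem 1 to additive error $1/2$ with probability at least $2/3$.

The proof is in the Appendix.

## Discrete Setting

We now fix a strength $0<c<\infty$ and an integer budget $1\le H\le n$. The controller chooses a set $V$ of nodes and applies the influence $c$ to each of them. Define
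$$f(V)=\Phi(c\mathbf 1_V),\qquad f^*=\max_{|V|\le H}f(V),$$
where $\mathbf 1_V$ is the indicator vector of $V$. For $J\ge0$ and $\mathbf b^0\ge0$, the function $f$ is monotone, and Theorem 2 makes it submodular (Lynn and Lee 2018). A greedy algorithm therefore achieves the ratio $1-1/e$, which cannot be improved for general monotone submodular functions unless $\mathrm P=\mathrm{NP}$ (Feige 1998).

### A Rounding Algorithm

Theorem 5 lets us solve a continuous relaxation to near-optimality. We convert its solution into a set by pipage rounding (Ageev and Sviridenko 2004; Calinescu et al. 2011). The amount of continuous influence that we exchange for one chosen node is
$$\gamma=\frac{\tanh c}{1+\tanh c}=\frac{1-e^{-2c}}2.$$

> **Algorithm 2: Relax and Round (RR)**
>
> **Input:** $J$, $\mathbf b^0$, $c$, an integer $1\le H'\le n$, and an error $\epsilon\in(0,1)$.
>
> 1. Run SGA on $K=\{\mathbf h:\mathbf 0\le\mathbf h\le c\mathbf 1,\ |\mathbf h|_1\le\gamma H'\}$ with error $\epsilon/2$ and failure probability $\epsilon/(2n)$. Call the result $\bar{\mathbf h}$.
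> 2. Set $z_u=\min\{1,\bar h_u/\gamma\}$ for each node $u$.
> 3. While two entries $z_j,z_k$ are fractional, take the maximal segment in $[0,1]^n$ through $\mathbf z$ in the direction $\mathbf e_j-\mathbf e_k$. Move to one of its endpoints at random, so that the mean displacement is zero.
> 4. If a fractional entry $z_j$ remains, set it to $1$ with probability $z_j$ and to $0$ otherwise.
>
> **Output:** $V=\{u:z_u=1\}$.

### Theoretical Guarantee

The analysis rests on a comparison between a partial influence and a full influence on one node.

**Lemma 12.** Let $J\ge0$, $\mathbf b\ge0$, and $0\le s\le c$. For every node $u$,
$$\frac{\tanh s}{\tanh c}\le\frac{M(\mathbf b+s\mathbf e_u)-M(\mathbf b)}{M(\mathbf b+c\mathbf e_u)-M(\mathbf b)}\le\min\Big\{1,\frac s\gamma\Big\},$$
and the denominator is positive.

*Proof.* The factor $e^{s\sigma_u}$ is proportional to $1+\sigma_u\tanh s$. Hence
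$$M(\mathbf b+s\mathbf e_u)-M(\mathbf b)=\psi(s)\sum_i\chi_{iu}(\mathbf b),\qquad\psi(s)=\frac{\tanh s}{1+m_u(\mathbf b)\tanh s}.$$
The sum is positive, so the ratio in the statement is $\psi(s)/\psi(c)$. The lower bound follows from $m_u\ge0$. For the upper bound, note that $\psi$ is increasing, that $\psi(s)\le s$, and that $\psi(c)\ge\gamma$ because $m_u\le1$. $\square$

**Theorem 13.** Let $J\ge0$ and $\mathbf b^0\ge0$. RR runs in time polynomial in the input size and $1/\epsilon$. It always returns a set with $|V|\le H'$, and
$$\mathbb E f(V)\ge\min\left\{1,\ \frac{\tanh(\gamma H'/H)}{\tanh c}\right\}f^*-\epsilon.$$

*Proof.* The set $K$ has diameter at most $2\gamma H'\le n$, so Theorem 8 and Lemma 9 give the running time. Since $0\le\Phi\le n$ on $K$, Step 1 ensures that $\mathbb E\,\Phi(\bar{\mathbf h})\ge\max_K\Phi-\epsilon$. After Step 2 we have $\sum_uz_u\le H'$. Step 3 preserves this sum, and Step 4 at most rounds it up to the next integer. Thus $|V|\le H'$.

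Let $F(\mathbf z)$ be the expected value of $f$ on a random set containing each node $u$ independently with probability $z_u$. The function $F$ is multilinear, and submodularity gives $\partial_j\partial_kF\le0$. It is therefore convex along the directions $\mathbf e_j-\mathbf e_k$ and concave along non-negative directions. In particular, Steps 3 and 4 do not decrease $F$ in expectation.

Let $\mathbf z$ be the vector from Step 2. Replace the entries $\bar h_u$, one at a time, by independent variables equal to $c$ with probability $z_u$ and to $0$ otherwise. Conditioned on the other entries, which are non-negative, the upper bound in Lemma 12 shows that no replacement decreases the expected value of $\Phi$. Hence $F(\mathbf z)\ge\Phi(\bar{\mathbf h})$, and so
$$\mathbb Ef(V)\ge\max_K\Phi-\epsilon.$$

Finally, let $V^*$ attain $f^*$. Put $s=\min\{c,\gamma H'/H\}$ and $r=\tanh s/\tanh c$, so that $s\mathbf 1_{V^*}\in K$. Replace the non-zero entries of this vector, one at a time, by independent variables equal to $c$ with probability $r$ and to $0$ otherwise. By the lower bound in Lemma 12, no replacement increases the expected value of $\Phi$. Therefore
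$$\max_K\Phi\ge\Phi(s\mathbf 1_{V^*})\ge F(r\mathbf 1_{V^*})\ge rf^*,$$
where the last step uses $F(\mathbf 0)=0$ and concavity along $\mathbf 1_{V^*}$. $\square$

We point out two cases. First, with the original budget $H'=H$, the approximation ratio is
$$\rho(c)=\frac{\tanh\gamma}{\tanh c}=(1-\gamma)\frac{\tanh\gamma}{\gamma}\ge1-c.$$
The inequality follows from $\tanh\gamma\ge\gamma-\gamma^3/3$ and $c=-\frac12\ln(1-2\gamma)\ge\gamma+\gamma^2$. The function $\rho$ is decreasing, with $\rho(0.1)>0.90$, $\rho(0.25)>0.79$, and $\rho(0.57)>0.635>1-1/e$.

Second, for every finite $c$, one can achieve $\mathbb Ef(V)\ge f^*-\epsilon$ using at most
$$\left\lceil\frac{2c}{1-e^{-2c}}\,H\right\rceil\le\big\lceil(1+2c)H\big\rceil$$
nodes. (If this number exceeds $n$, choose every node.) The number does not depend on $\epsilon$, whereas the usual greedy analysis requires about $H\ln(f^*/\epsilon)$ nodes.

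Since $M(\mathbf b^0)\ge0$, both guarantees also hold for the total activity in place of the gain.

## Conclusions

We have proved Sylvester's conjecture that the activity of an Ising network with non-negative interactions is jointly concave in non-negative biases. Continuous influence maximization in these networks is therefore a convex optimization problem with a unique solution, and it admits a fully polynomial randomized approximation scheme. Concavity also gives stronger guarantees for discrete interventions of finite strength.

**Future Work.** The best ratio achievable in the discrete setting is not determined here. For large $c$ and no extra budget, the bound $\rho(c)$ is weaker than the greedy guarantee. It would also be natural to ask whether Theorem 5 extends to the continuous spins studied by Abdelghani et al. (2026), since our proof relies on each node having two states.

## Appendix: Hardness Without the Sign Conditions

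We prove Proposition 11 by a reduction from the clique problem. We first allow negative biases, and show that even an additive error of $3/4$ is hard to achieve.

Given a graph on $n$ nodes and an integer $2\le k\le n$, let $\beta=4n^2$. Set $J_{uv}=\beta/2$ on edges and $J_{uv}=0$ otherwise, and let
$$b^0_u=\beta\Big(\frac{\deg u}{2}-n\Big),\qquad H=\beta\Big(nk-\binom k2+\frac12\Big).$$
Identify a state with its set $S$ of active nodes, and let $e(S)$ count the edges inside $S$. Under the influence $\mathbf h$, we have $M=2\langle|S|\rangle-n$ and
$$P(S)\propto e^{2\beta U(S)},\qquad U(S)=e(S)-n|S|+\frac1\beta\sum_{u\in S}h_u.$$
Adding a node to $S$ lowers $e(S)-n|S|$ by at least one.

Given the algorithm's output $\mathbf h$, we reject if it is infeasible. Otherwise we compute a set $S^\dagger$ maximizing $U(S)+|S|/(4n)$. The pairwise terms are non-negative, so this is a minimum cut problem (Picard and Ratliff 1975). We accept if $|S^\dagger|\ge k$.

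Suppose that there is no $k$-clique. Every $S$ with $|S|\ge k$ then has $e(S)-n|S|\le\binom k2-nk-1$. Hence $U(S)\le-1/2$ and $U(S)+|S|/(4n)<0=U(\emptyset)$, so we always reject.

Now suppose that $S_0$ is a $k$-clique, and consider the influence $(H/k)\mathbf 1_{S_0}$. A subset of $S_0$ of size $j$ has $U=-\frac j2(k-j-\frac1k)$, and each added node outside $S_0$ lowers $U$ by at least one. Thus $U(S_0)=1/2$, while every other set has $U\le0$. It follows that
$$\langle|S|\rangle\ge k(1-2^ne^{-\beta})\ge k-\tfrac18.$$
Any output $\mathbf h$ within $3/4$ of the optimal activity therefore has $\langle|S|\rangle\ge k-1/2$, and so $P(|S|\ge k)\ge1/(2n)$. Under this $\mathbf h$, some set $S_1$ with $|S_1|\ge k$ has probability at least $2^{-n}/(2n)$. Consequently,
$$U(S^\dagger)-U(S_1)\le\frac{\ln(2n\,2^n)}{2\beta}<\frac1{4n}.$$
By the choice of $S^\dagger$, the left side is at least $(|S_1|-|S^\dagger|)/(4n)$. Hence $|S^\dagger|>k-1$, and we accept. This places the clique problem in RP.

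It remains to treat non-negative biases with interactions of either sign. Set the biases of the original nodes to zero, and add a node $0$ with interactions $J_{0u}=b^0_u$ and bias $H+\sum_u|b^0_u|+\beta$. Under every feasible influence, $P(\sigma_0=-1)\le e^{-2\beta}$, and conditioning on $\sigma_0=1$ recovers the system above. The new total activity thus differs from $1+M$ by at most $2(n+1)e^{-2\beta}\le1/8$. A solution with error $1/2$ in the new system, restricted to the original nodes, has error at most $3/4$ in the original system. $\square$
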